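# Stabilization of Choice-Based Targets by Time-Invariant Memoryless Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract* — Guo, Wong and Liu studied linear systems driven by agents who hold private choices, with a target state that depends on all the choices. Their open-loop controls realize only additive, or *compatible*, target matrices. We ask which targets can be made globally asymptotically stable when each agent sees the state and its own choice but has no clock, memory or communication channel. We assume only what a single controller would need: the plant is jointly stabilizable, and each target is a controlled equilibrium. If every agent has at least two independent inputs, a target matrix can be stabilized exactly when its pattern of equal entries passes a linear-algebraic test. If the team has at least two independent inputs in total and each agent has at least one, every target matrix with distinct entries can be stabilized. If all agents share one input, the exact criterion is a threshold condition on the order of the entries. The laws constructed are smooth, globally Lipschitz and globally exponentially stabilizing.

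## I. Introduction

A team of controllers often has to serve a goal that none of its members knows in full. Wong [13] and Wong and Baillieul [14] modelled this by a target matrix, whose entries list the desired outcome for each combination of private choices. Guo, Wong and Liu [3] developed the linear theory. Assuming that each agent alone can control the plant, they showed that open-loop controls realize precisely the compatible targets, and they found the controls of least energy. Their exact feedback form of these controls depends on time and is singular at the terminal time.

Other targets can be reached by signaling. In the protocols of [14], the agents first exchange information through the state and then act on what they have learned. Signaling and inference in linear choice-based systems are studied in [10] and [11], and a recent leader–follower scheme appears in [2]. Such designs rely on a schedule or on stored information. The cluster consensus laws of [9] converge asymptotically, but they address one particular goal, the grouping of agents with equal choices.

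This paper asks which target matrices can be *held*, from every initial state, by ordinary time-invariant state feedback. There can be no signaling phase followed by an action phase. The plant state is the only storage, its initial value is arbitrary, and its final value is prescribed. Moreover, the closed-loop vector fields satisfy the compatibility identity of [3] at every point. We show that their stable equilibria can nevertheless be almost arbitrary.

Let $m$ be the number of independent inputs of the whole team, each agent having at least one. For jointly stabilizable plants and targets that are controlled equilibria, we prove the following.

1. If each agent has at least two independent inputs, the only obstruction concerns which entries coincide (Theorem 1).
2. If $m\ge2$, every target matrix with distinct entries can be stabilized (Theorem 2).
3. If $m=1$, a target matrix can be stabilized exactly when every threshold cuts its entries in an additive sign pattern (Theorem 3).

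We do not classify the remaining case, in which $m\geq2$, some agent has only one input, and some entries are repeated. Proposition 3 shows that a further obstruction appears there for laws of the kind we construct.

Our information constraint resembles those of uncoupled game dynamics [4], [5] and of stable decentralized mechanisms [6]. Those works seek equilibria of games or economies, whereas here the equilibria are freely prescribed states of a given plant. We use several classical tools: the regular form of sliding-mode design [12], the gluing of feedback laws by partitions of unity [1], two-time-scale Lyapunov estimates and Liénard oscillators [7], and the index of a stable equilibrium [8].

Section II gives an example and formulates the problem. Sections III, IV and V prove the three theorems, and Section VI concludes.

## II. Motivating example and problem formulation

### *A. Motivating Example*

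As in the rendezvous problem of [3], let Alice and Bob have private moods $\alpha,\beta\in\{1,-1\}$. Their relative position obeys $\dot z=u_\alpha(z)+v_\beta(z)$. They want to meet if their moods agree and to settle at a given separation otherwise. The four closed-loop fields always satisfy

$$X_{1,1}+X_{-1,-1}=X_{1,-1}+X_{-1,1}. \tag{1}$$

On a line the task is impossible. At a point between the two targets, the two fields on the left of (1) must point one way and the two on the right the other way.

In the plane, take

$$u_\alpha(z)=\bigl(\alpha z_2,\ -z_2-\alpha(z_1+1)\bigr),\qquad v_\beta(z)=(0,\beta).$$

Each closed-loop matrix has trace $-1$ and determinant $1$, and the equilibrium is $(\alpha\beta-1,0)$. An incompatible target has been globally stabilized.

Now suppose that they want to meet for three of the four mood pairs. Three fields vanish at the origin, so by (1) the fourth does too. This task is impossible in every dimension. There are thus two obstructions, one due to order and one due to coincidence.

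### *B. Problem Setup*

Consider $L\ge2$ agents acting on

$$\dot x=Ax+\sum_{l=1}^L B_lu_l,\qquad x\in\mathbb R^n,\quad B_l\neq0. \tag{2}$$

Agent $l$ has $N_l\ge2$ choices. We write $i=(i_1,\dots,i_L)$ for a tuple of choices and $H=(H_i)$ for the target matrix, a tensor with entries in $\mathbb R^n$. Put

$$\mathcal B=\sum_l\operatorname{Im}B_l,\qquad m=\dim\mathcal B,\qquad \mathcal E=\{x:Ax\in\mathcal B\}.$$

A *law* consists of locally Lipschitz maps $u_l^k(x)$, one for each agent $l$ and choice $k$. It *stabilizes* $H$ if, for every $i$, the point $H_i$ is a globally asymptotically stable equilibrium of

$$\dot x=Ax+\sum_lB_lu_l^{i_l}(x). \tag{3}$$

A stabilizing law is *regular* if its maps are smooth and globally Lipschitz, the differences $u_l^k-u_l^{k'}$ are bounded, and each $H_i$ is globally exponentially stable.

The following assumption is in force throughout. It is necessary even for a single controller that knows all the choices.

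**Assumption 1.** The pair $(A,[B_1\ \cdots\ B_L])$ is stabilizable, and $H_i\in\mathcal E$ for all $i$.

A tensor is *additive* if it has the form $c_i=\sum_l c_l(i_l)$. This is the compatibility condition of [3]. An *input tensor* is one of the form $a_i=\sum_lB_lv_l(i_l)$. A set $F$ of choice tuples is *balanced* if $F=\{i:a_i=0\}$ for some input tensor $a$. The *level sets* of $H$ are the nonempty sets $F_p=\{i:H_i=p\}$.

**Proposition 1.** If $H$ can be stabilized, then its level sets are balanced.

*Proof.* Evaluate the right side of (3) at an entry $p$ of $H$. Since $Ap\in\mathcal B$, the result is an input tensor. Its $i$-th entry vanishes exactly when $p$ is the unique equilibrium $H_i$. □

**Remark 1.** A real vector space is not a finite union of proper subspaces. Hence $F$ is balanced exactly when, for each $j\notin F$, some input tensor vanishes on $F$ but not at $j$. This is a rank test. In particular, every *box* $F_1\times\dots\times F_L$ is balanced: consider the tensors with $v_l=0$ on $F_l$ for all $l$. If the spaces $\operatorname{Im}B_l$ are independent, the balanced sets are exactly the boxes.

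We next remove the unactuated coordinates. Write $x=(\xi,x_b)$ in coordinates where $\mathcal B=\{\xi=0\}$, so that $\dot\xi=A_0\xi+Ex_b$. By the Hautus test, $(A_0,E)$ is stabilizable. Choose $\Phi$ such that $M=A_0+E\Phi$ is Hurwitz, and put $z=Cx=x_b-\Phi\xi$. Then

$$\dot\xi=M\xi+Ez,\qquad \dot z=CAx+\sum_lCB_lu_l. \tag{4}$$

If $m=n$, the variable $\xi$ is absent. The map $C$ carries both $\mathcal B$ and $\mathcal E=\{M\xi+Ez=0\}$ isomorphically onto $\mathbb R^m$.

Put $h_i=CH_i$ and $U_l=C\operatorname{Im}B_l$. Let $\mathcal A$ be the space of tensors $a_i=\sum_la_l(i_l)$ with $a_l(k)\in U_l$. It contains all constant tensors, and the zero sets of its elements are the balanced sets.

Call a smooth, globally Lipschitz map $X:\mathbb R^m\to\mathcal A$ a *regular family* if all differences $X_i-X_j$ are bounded and each $h_i$ is globally exponentially stable for $\dot z=X_i(z)$.

**Proposition 2.** If a regular family exists, then a regular law stabilizes $H$.

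*Proof.* The linear map $(v_l(k))\mapsto\bigl(\sum_lCB_lv_l(i_l)\bigr)_i$ is onto $\mathcal A$. Choose a linear right inverse that takes constant tensors to choice-independent inputs, and apply it to $X(Cx)-CAx$. The resulting maps are smooth and globally Lipschitz, with bounded differences. They turn (4) into the globally exponentially stable cascade $\dot z=X_i(z)$, $\dot\xi=M\xi+Ez$. □

## III. Target-stabilizing laws for agents with two or more inputs

When every agent has two independent inputs, the condition of Proposition 1 is sufficient. The construction passes a curve through all the targets. A fast motion brings the state to one of several nearby curves, which we call lanes, and the lane depends on the choice tuple. A slow motion then carries the state along its lane to the correct target.

**Theorem 1.** Suppose that Assumption 1 holds and $\operatorname{rank}B_l\ge2$ for every $l$. The following are equivalent:

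(a) some law stabilizes $H$;

(b) every level set of $H$ is balanced;

(c) some regular law stabilizes $H$.

*Proof.* By Propositions 1 and 2, it suffices to construct a regular family under (b). We index the level sets by the values $p$ of $h_i$. For each $p$, choose $a^p\in\mathcal A$ with zero set $F_p$.

*Step 1: a curve through the targets.* Choose a vector $\tau_0\ne0$ that is parallel to no nonzero $a_i^p$ and lies in no $U_l\ne\mathbb R^m$. Take linear coordinates $z=(s,y)\in\mathbb R\times\mathbb R^{m-1}$ in which $\tau_0=(1,0)$ and the targets $p=(s_p,y_p)$ have distinct first coordinates.

By Hermite interpolation there is a function $\gamma(s)=e^{-s^2}Q(s)$, with $Q$ a vector polynomial, such that $\gamma(s_p)=y_p$ and $\gamma'(s_p)=0$. Define

$$\tau(s)=(1,\gamma'(s)),\qquad \pi_sv=v^{(2)}-v^{(1)}\gamma'(s),$$

where $v=(v^{(1)},v^{(2)})\in\mathbb R\times\mathbb R^{m-1}$. The kernel of $\pi_s$ is spanned by $\tau(s)$. Thus $\pi_{s_p}a_i^p\ne0$ for $i\notin F_p$, and $\dim\pi_sU_l\ge1$ for all $s$.

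If $U_l\neq\mathbb R^m$, then $\tau(s_p)\notin U_l$, so by analyticity $\tau(s)\in U_l$ only for isolated $s$. Hence, when $m\ge3$, there is a closed discrete set $\Sigma\subset\mathbb R$ such that

$$\dim\pi_sU_l\ge2\quad\text{for all } l \text{ and all } s\notin\Sigma. \tag{5}$$

*Step 2: the lanes.* We work with variables $(s,w)\in\mathbb R\times\mathbb R^{m-1}$. Choose a smooth, compactly supported $\bar a:\mathbb R\to\mathcal A$ that equals $a^p$ near each $s_p$. Choose disjoint closed balls $D_p$, centered at $(s_p,0)$, so small that on $D_p$

$$\bar a(s)=a^p,\qquad \pi_sa^p_i\ne w\quad\text{for } i\notin F_p.$$

Let $\chi\ge0$ be a smooth function that vanishes exactly on $\bigcup_p D_p$ and equals $1$ outside a compact set. For $\lambda\in\mathcal A$, put

$$a(s,w)=\bar a(s)+\chi(s,w)\lambda,\qquad \phi_i(s,w)=\pi_sa_i(s,w)-w.$$

For small $\lambda$, every map $w\mapsto\pi_sa_i(s,w)$ has Lipschitz constant at most $1/2$. So $\phi_i(s,\cdot)$ has a unique zero $\eta_i(s)$, and

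$$\langle w-\eta_i(s),\phi_i(s,w)\rangle\le-\tfrac12|w-\eta_i(s)|^2. \tag{6}$$

The function $\eta_i$ is bounded. By the implicit function theorem it is smooth, with bounded derivative. Its graph is *lane $i$*. This lane meets $D_p$ in $D_p\cap\{w=0\}$ if $i\in F_p$, and misses $D_p$ otherwise.

We claim that, for almost every small $\lambda$,

$$\text{a point outside }\textstyle\bigcup_p D_p\text{ lies on at most }\begin{cases}\text{one lane},&m\ge3,\\ \text{two lanes},&m=2.\end{cases} \tag{7}$$

We use a dimension count. Suppose that a system of affine equations in $\lambda$ depends smoothly on $d$ parameters and always has rank greater than $d$. Locally we can select $d+1$ equations and solve for $d+1$ coordinates of $\lambda$. The union of the solution sets therefore lies in countably many smooth images of open subsets of $\mathbb R^{\dim\mathcal A-1}$, and has measure zero.

Where $\chi>0$, the condition that all lanes in a set $S$ pass through $(s,w)$ is affine in $\lambda$. Its rank is that of the map $\lambda\mapsto(\pi_s\lambda_i)_{i\in S}$.

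Let $m\ge3$ and $S=\{i,j\}$ with $i_l\ne j_l$. The range contains the diagonal of $\mathbb R^{m-1}\times\mathbb R^{m-1}$, which comes from constant tensors. It also contains $\pi_sU_l\times\{0\}$, which comes from the summand $\lambda_l(i_l)$. The rank is thus at least $m-1+\dim\pi_sU_l$. For $s\notin\Sigma$, use (5) and the count with $d=m$. For each fixed $s\in\Sigma$, use the count with $d=m-1$.

Let $m=2$ and $|S|=3$. Here every $U_l$ equals $\mathbb R^2$. Scalar additive tensors are the affine functions of the zero–one vectors $(\mathbf 1_{\{i_l=k\}})_{l,k}$, and three distinct zero–one vectors are affinely independent. Hence *any three entries of a scalar additive tensor can be prescribed*. The rank is therefore $3$, and the count applies with $d=2$.

This proves the claim. Fix a small $\lambda$ for which (7) holds.

*Step 3: motion along the lanes.* Let $\mathcal G$ be the space of constant scalar tensors if $m\ge3$, and of all scalar additive tensors if $m=2$. In both cases $g\,\tau(s)\in\mathcal A$ for $g\in\mathcal G$.

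Write $s_i$ for the first coordinate of $h_i$. We seek a smooth $\mathcal G$-valued map $G(s,w)$ such that

$$\psi_i=a_i^{(1)}+G_i$$

has the sign of $s_i-s$ on lane $i$. Take $R$ larger than all $|s_p|$ and all $\sup|a_i^{(1)}|$. Let $\Lambda$ be the compact part of the union of the lanes on which $|s|\le R$. There are local solutions of three kinds.

- On the complement of $\Lambda$, use $G=-s$.
- On the interior of $D_p$, use $G=s_p-s$. Only lanes with $i\in F_p$ enter $D_p$, and for these $a_i=0$ there.
- At any other point of $\Lambda$, each lane through the point has $s\ne s_i$. Some $g\in\mathcal G$ gives all these lanes the required strict sign. On $\partial D_p$ take the value $s_p-s$, and elsewhere use (7) together with the interpolation property above when $m=2$. Use this $g$ on a bounded neighborhood where the signs persist, which meets no other lane and contains no center $(s_p,0)$.

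Extract a finite cover and combine the local solutions by a smooth partition of unity. The sign conditions are convex, so they are preserved. The result equals $s_p-s$ near each center and $-s$ outside a compact set.

The ratio $\psi_i(s,\eta_i(s))/(s_i-s)$ is thus positive, equals $1$ near $s_i$, and tends to $1$ at infinity. For some $c>0$, therefore,

$$(s-s_i)\,\psi_i(s,\eta_i(s))\le-c(s-s_i)^2. \tag{8}$$

*Step 4: stability.* For $\delta>0$, set $w=(y-\gamma(s))/\delta$ and

$$X_i(z)=a_i(s,w)+G_i(s,w)\tau(s)-(0,w).$$

The map $X$ takes values in $\mathcal A$ and is smooth and globally Lipschitz. Its differences $X_i-X_j$ are bounded. The equation $\dot z=X_i(z)$ reads

$$\dot s=\psi_i(s,w),\qquad \delta\dot w=\phi_i(s,w).$$

Put $\sigma=s-s_i$ and $r=w-\eta_i(s)$. The function $\psi_i$ is globally Lipschitz and vanishes at $(s_i,0)$, and $\eta_i'$ is bounded. So there is $K$, independent of $\delta$, with

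$$|\psi_i(s,w)-\psi_i(s,\eta_i(s))|\le K|r|,\qquad |\eta_i'(s)\psi_i(s,w)|\le K(|\sigma|+|r|).$$

By (6) and (8),

$$\frac12\frac{d}{dt}\bigl(\sigma^2+|r|^2\bigr)\le-c\sigma^2+2K|\sigma||r|-\Bigl(\frac1{2\delta}-K\Bigr)|r|^2.$$

The right side is negative definite for small $\delta$. The change of variables $z\mapsto(\sigma,r)$ is bi-Lipschitz and sends $h_i$ to $0$. Hence $X$ is a regular family. □

In the planar example of Section II, the agents push against each other forever at the target. The next result determines when this can be avoided. Its condition is the rectangle property familiar from communication complexity [15].

**Corollary 1.** In the setting of Theorem 1, suppose that $AH_i=0$ for all $i$. Then $H$ can be stabilized with $\int_0^\infty\sum_l|u_l|^2dt<\infty$, for all choices and initial states, if and only if every level set is a box.

*Proof.* Finite energy and continuity force $u_l^{i_l}(H_i)=0$. If $j$ lies in the smallest box containing $F_p$, all the controls $u_l^{j_l}$ therefore vanish at $p$. Then $p$ is an equilibrium for $j$, so $j\in F_p$.

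Conversely, boxes are balanced, so a regular law exists. We may take $u_l^k$ to have values in $(\ker B_l)^\perp$. Let $F_p=\prod_lF_{p,l}$. Since $\sum_lB_lu_l^{i_l}(p)=0$ on this box, $u_l^k(p)$ has a single value $v_l^p$ for $k\in F_{p,l}$, and $\sum_lB_lv_l^p=0$.

Choose smooth bump functions $\beta_p$ equal to $1$ at $p$ and to $0$ at the other targets. Subtract $\sum_p\beta_p(x)v_l^p$ from every map of agent $l$. The closed loops are unchanged, and now $u_l^{i_l}(H_i)=0$. The controls therefore decay exponentially. □

**Remark 2.** A smooth, globally Lipschitz system with a globally exponentially stable equilibrium is input-to-state stable with respect to additive disturbances [7, Lemma 4.6]. Regular laws thus tolerate bounded state disturbances without the switch to open-loop control used in [3]. If an agent revises its choice, the state converges to the new target with no reinitialization.

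## IV. Target-stabilizing laws for targets with distinct entries

An agent with one input cannot separate lanes where its input is tangent to the curve, so the preceding construction breaks down. For distinct entries we use a different mechanism, a Liénard system whose nullcline is a zigzag of growing amplitude. Its peaks keep the state from jumping past the correct target.

**Theorem 2.** Suppose that Assumption 1 holds and $m\ge2$. Every target matrix with pairwise distinct entries is stabilized by a regular law of the form

$$u_l^k(x)=K_l(x)+v_l(k),$$

in which the choices enter only as constant offsets.

*Proof.* Take linear coordinates $z=(v,y,q)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}$ such that the functional $y$ is nonzero on every $U_l$ and separates the points $h_i=(v_i,y_i,q_i)$. By mixed-radix numbering, there is $a\in\mathcal A$, with $a_i=(b_i,c_i,d_i)$, whose components $c_i$ are distinct integers.

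Choose smooth, compactly supported functions of $y$ with

$$\zeta(y_i)=v_i-c_i,\qquad \rho(y_i)=b_i,\qquad \omega(y_i)=q_i-d_i.$$

Choose a smooth function $f$ with $f(s)=s$ for large $|s|$, with $f'\ge1$ on each interval $[c_i-\frac13,c_i+\frac13]$, and with

$$f(c_i-\tfrac13)\le y_i-3,\qquad f(c_i)=y_i,\qquad f(c_i+\tfrac13)\ge R_i+3, \tag{9}$$

where $R_i=\sup_{s\le c_i}f(s)$. Such a function can be built from left to right.

Put $s=v-\zeta(y)$. For a large gain $\kappa$, define $X_i$ by

$$\dot v=b_i-\rho(y)+\kappa\bigl(y-f(s)\bigr),\qquad \dot y=c_i-s,\qquad \dot q=d_i+\omega(y)-q. \tag{10}$$

This is $a_i$ plus a common field that is smooth and globally Lipschitz. Once stability is proved, Proposition 2 gives a law of the stated form. The $q$-equation is a stable filter driven by $y$, so it suffices to treat the $(v,y)$-plane. Fix $i$.

*A bound independent of $\kappa$.* Put $r=v-y$. Since $f(s)-v$ is bounded, there is $D$, independent of $\kappa\ge6$, such that

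$$|\dot r+(\kappa-1)r-y|\le\kappa D,\qquad |\dot y+y+r|\le D.$$

Let $W=\max(|y|,2|r|)$, and enlarge $D$ so that $W<8D$ at $(v_i,y_i)$. Suppose that $W\ge8D$. If $W=2|r|$, then

$$\tfrac{d}{dt}|r|\le-(\kappa-3)|r|+\kappa|r|/4\le-|r|.$$

If $W=|y|$, then $\frac d{dt}|y|\le-|y|/2+D\le-|y|/4$. Thus $W$ decays exponentially until the trajectory enters the compact, forward invariant set $\Omega=\{W\le8D\}$.

*The equilibrium.* In the coordinates $(s,y)$,

$$\dot s=\kappa\bigl(y-f(s)\bigr)+b_i-\rho(y)+\zeta'(y)(s-c_i),\qquad \dot y=c_i-s. \tag{11}$$

Choose $K\ge1$, independent of $\kappa$, that bounds $|\rho'|$ and $|\zeta'|$ everywhere, and bounds $|s-c_i|$ and $|\dot s-\kappa(y-f(s))|$ on $\Omega$. Take $\kappa>K^2+K$.

On the line $s=c_i$ we have

$$\dot s=g(y):=\kappa(y-y_i)+b_i-\rho(y),$$

where $g'>0$ and $g(y_i)=0$. So the only equilibrium is $(s,y)=(c_i,y_i)$, that is, $(v,y)=(v_i,y_i)$. Its Jacobian has determinant $g'(y_i)>0$ and trace $-\kappa f'(c_i)+\zeta'(y_i)<0$. It is locally exponentially stable.

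*Absence of periodic orbits.* A periodic orbit would lie in $\Omega$. Along it, the critical points of $y(t)$ occur on $s=c_i$, where $\ddot y=-g(y)\neq0$. The orbit therefore consists of rising arcs, which lie in $s\le c_i$ and start below $y_i$, and falling arcs, which lie in $s\ge c_i$ and start above $y_i$. We confine it in four steps.

1. On the part of a rising arc with $y\ge R_i+1$, we have $\dot s\ge\kappa-K$. This part lasts at most $K/(\kappa-K)$, during which $y$ gains at most $K^2/(\kappa-K)<1$. Since $y_i\le R_i$, it follows that $y\le R_i+2$ on the orbit.
2. By (9), $\dot s\le-\kappa+K<0$ wherever the orbit meets $s=c_i+\frac13$. A closed orbit cannot cross a line in one direction only, so $s<c_i+\frac13$ on it.
3. Hence $f(s)\ge y_i$ on falling arcs. Where also $y\le y_i-1$, we have $\dot s\le-\kappa+K$. The estimate of the first step gives $y\ge y_i-2$ on the orbit.
4. By (9), $\dot s>0$ wherever the orbit meets $s=c_i-\frac13$. So $s>c_i-\frac13$ on it.

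The orbit thus lies in the strip $|s-c_i|<\frac13$. There the divergence of (11) is $-\kappa f'(s)+\zeta'(y)<0$, which contradicts Bendixson's criterion.

By the Poincaré–Bendixson theorem, every limit set contains the equilibrium. Since the equilibrium is asymptotically stable, it attracts every trajectory, and it does so uniformly on the compact set $\Omega$. Together with local exponential stability and the decay of $W$ outside $\Omega$, this gives global exponential stability. One sufficiently large $\kappa$ serves all $i$. □

It is natural to hope that $m\ge2$ could replace the rank hypothesis in Theorem 1. For the implication from (b) to (c), it cannot.

**Proposition 3.** Let $\dot x_1=u_1+u_2$ and $\dot x_2=u_3$, with two choices per agent. Let $H_i=p$ if $i_1=i_2$, and $H_i=q\neq p$ otherwise. The level sets are balanced, but no regular law stabilizes $H$.

*Proof.* The input tensors $\bigl((-1)^{i_1}\mp(-1)^{i_2},\,0\bigr)$ show that the level sets are balanced.

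Suppose that a regular law exists. Fix $i_3$ and write the closed loops as $X_{jk}=(\theta_{jk},g)$, with equilibria $H_{jk}$. The distance to the equilibrium is halved in some fixed time $T$. In that time the state moves by at most $Te^{\ell T}|X_{jk}(x)|$, where $\ell$ is a Lipschitz constant. Hence $|X_{jk}(x)|\ge c|x-H_{jk}|$ for some $c>0$.

In particular, the Jacobian at $H_{jk}$ is invertible. For small $\varepsilon$, the equation $X_{jk}=(0,\varepsilon)$ therefore has exactly one solution $p_{jk}$, which is nondegenerate and close to $H_{jk}$.

By Sard's theorem we may take $\varepsilon$ to be a regular value of $g$. Let $\Gamma$ be the component of $\{g=\varepsilon\}$ through $p_{11}$. On $\Gamma$, the function $\theta_{11}$ has exactly one zero and changes sign there. So $\Gamma$ is not a circle, and both of its ends go to infinity.

Along each end, $|\theta_{jk}|\to\infty$ while the differences of the four functions stay bounded. All four therefore change sign on $\Gamma$ in the same direction, each at its own $p_{jk}$.

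Since $\nabla g\neq0$ at $p$ and $q$, for small $\varepsilon$ the points $p_{11},p_{22}$ lie on a short subarc near $p$, and $p_{12},p_{21}$ lie on a disjoint subarc near $q$. Between these subarcs, $\theta_{11}$ and $\theta_{22}$ have one sign while $\theta_{12}$ and $\theta_{21}$ have the other. This contradicts $\theta_{11}+\theta_{22}=\theta_{12}+\theta_{21}$. □

## V. Target stabilization through a single input

Let $m=1$, as in the rendezvous model and the scalar systems of [3]. Then $\mathcal E$ is a line, the $h_i$ are real coordinates on it, and $\mathcal A$ is the space of scalar additive tensors. The order obstruction of Section II now persists, however large the state dimension is.

**Theorem 3.** Suppose that Assumption 1 holds and $m=1$. Then $H$ can be stabilized if and only if, for every $z\in\mathbb R$, there is a scalar additive tensor $c$ with

$$\operatorname{sgn}c_i=\operatorname{sgn}(h_i-z)\quad\text{for all } i, \tag{12}$$

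where $\operatorname{sgn}0=0$. In that case a regular law exists.

*Proof.* Given a stabilizing law, write the closed loop (4) as $(M\xi+Ez,\ \Theta_i(\xi,z))$. Put

$$\theta_i(z)=\Theta_i(-M^{-1}Ez,z).$$

This is additive in $i$, and it vanishes exactly at $z=h_i$.

An asymptotically stable equilibrium of a locally Lipschitz field in $\mathbb R^n$ has index $(-1)^n$ [8, §52]. Substituting $\xi=\xi'-M^{-1}Ez$ in the argument of the field preserves the index, because the substitution has determinant $1$. The maps

$$(\xi',z)\mapsto\bigl(M\xi',\ \Theta_i(\mu\xi'-M^{-1}Ez,z)\bigr),\qquad 0\le\mu\le1,$$

all vanish only at $(0,h_i)$. Therefore

$$(-1)^n=\operatorname{sgn}(\det M)\operatorname{ind}(\theta_i,h_i)=(-1)^{n-1}\operatorname{ind}(\theta_i,h_i).$$

So $\theta_i$ is positive to the left of $h_i$ and negative to the right. The tensor $c=\theta(z)$ satisfies (12).

Conversely, for each $z_0$ take a tensor $c$ that satisfies (12) at $z_0$. The family $c_i+z_0-z$ has the signs of $h_i-z$ on an interval around $z_0$. Shrink the interval so that it contains no target other than possibly $z_0$. On $z>\max_jh_j$ use the common field $\max_jh_j-z$, and on $z<\min_jh_j$ use $\min_jh_j-z$.

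A finite partition of unity gives a smooth map $X:\mathbb R\to\mathcal A$ with the same signs, equal to a common affine field near each of $\pm\infty$. The ratio $X_i(z)/(h_i-z)$ is positive, equals $1$ near $h_i$, and tends to $1$ at infinity. Hence $X$ is a regular family, and Proposition 2 applies. □

For two agents with a common input space, both criteria can be read from $2\times2$ submatrices. Such a submatrix has two *diagonals*, the open segments $(H_{jk},H_{j'k'})$ and $(H_{jk'},H_{j'k})$. A segment with equal endpoints is understood as that point. Compatibility says that the two diagonals always have the same midpoint.

**Corollary 2.** Suppose that Assumption 1 holds, $L=2$ and $\operatorname{Im}B_1=\operatorname{Im}B_2$.

(a) If $m=1$, then $H$ can be stabilized exactly when the diagonals of every $2\times2$ submatrix intersect.

(b) If $m\ge2$, then $H$ can be stabilized exactly when no $2\times2$ submatrix has three equal entries and a different fourth.

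*Proof.* (a) Fix $z$. We need numbers with $\operatorname{sgn}(\alpha_j-\beta_k)=\operatorname{sgn}(h_{jk}-z)$. Draw an arc from row $j$ to column $k$ if $h_{jk}\ge z$, and the reverse arc if $h_{jk}\le z$. Call an arc strict if its reverse is absent. By ordering the strongly connected components, we see that the numbers exist exactly when no directed cycle contains a strict arc.

A shortest such cycle has length four. Indeed, a longer one contains a row and a column, $u$ and $v$ in some order, that are not consecutive on it. Name them so that the path from $u$ to $v$ contains a strict arc. If $v\to u$ is an arc, it closes this path into a shorter cycle of the same kind. Otherwise $u\to v$ is strict, and it closes the other path into one.

A four-cycle with a strict arc means that

$$h_{jk},\,h_{j'k'}\ \ge\ z\ \ge\ h_{jk'},\,h_{j'k},$$

with the four entries not all equal. Such a $z$ exists, for one of the two orderings of the diagonals, exactly when the diagonals are disjoint.

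(b) The balanced sets are those of the form $\{(j,k):\alpha_j=\beta_k\}$ with $\alpha_j,\beta_k\in\mathcal B$. These are the bipartite graphs whose components are complete bipartite. Equivalently, every path with three edges closes into a four-cycle. Now apply Theorem 1. □

**Remark 3.** For the double-integrator rendezvous model of [3], consider the position targets

$$\begin{bmatrix}5&0\\0&-1\end{bmatrix},\qquad\begin{bmatrix}4&1\\2&3\end{bmatrix},\qquad\begin{bmatrix}5&0\\0&0\end{bmatrix}.$$

All three are incompatible. The first can be stabilized. The second cannot, but it can be once the agents steer in a plane. The third, which is the incompatible example of [3], cannot be stabilized in any system (2), because one of its level sets is not balanced.

The second matrix can also be used as a slice of a larger tensor. With Theorem 2, this shows that a jointly stabilizable system (2) can stabilize all targets with distinct entries in $\mathcal E$ if and only if $m\ge2$.

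## VI. Conclusions

Agents without a clock, memory or communication channel can hold far more than the compatible targets. Under the necessary Assumption 1, we have characterized the stabilizable targets when all agents share one input and when each has at least two. For targets with distinct entries, the characterization covers every linear system (2). No agent needs to be able to control the plant alone.

The convergence obtained is exponential rather than finite-time. The gains may be large, and no energy optimality is claimed. The classification remains open for repeated entries when $m\ge2$ and some agent has a single input. There, balanced level sets do not guarantee a regular law, and we do not know whether they guarantee some stabilizing law.
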